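# Discovering Subgoals from Slow Dynamics: Polynomial-Time Exploration with Resets and a Crude Linear Dictionary

Claude

*Autonomous unpublished manuscript*

## Abstract

Slow features are a popular subgoal space in hierarchical reinforcement learning, but learning them seems to require the very exploration they are meant to provide. We resolve this circularity for finite environments, including irreversible ones, under three conditions. The agent can return to visited states, which in a deterministic environment requires only restarts. A known $d$-dimensional linear dictionary approximates the slow features, meaning the positive $c$-step predictions of the random policy, within an arbitrary factor $\kappa$. One step can raise such a prediction by at most a factor $R$.

Suppose random actions reach every state within $L$ steps with probability at least $2^{-L}$. In time polynomial in $d,\kappa,R,c,L$ and $1/\varepsilon$, our agent finds one set of subgoals that is as good as any starting state, for every bounded nonnegative reward collected after a sufficiently long polynomial delay. The loss is a factor $1+\varepsilon$ and an exponentially small term. If the reachability condition holds from every state, the agent also learns to sample the stationary distribution of the random policy within a factor $e^{\pm\varepsilon}$ **at every state**, even when the mixing time is exponential. Neither result needs exploratory data or a formula for the stationary distribution.

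## 1 Introduction

A hierarchical agent explores by choosing subgoals, so what it discovers depends on how subgoals are represented. Li et al. (2021) proposed LESSON, which trains a slowly varying representation together with the policy. They proved that, among subsets of given independent coordinates in a deterministic model, the slowest coordinates minimize the KL divergence between a Gaussian target and the explored distribution. Their experiments suggest more: learning and exploration appear to sustain each other, so that the known region keeps growing. They left learning with extremely sparse rewards as an open problem.

The difficulty is that a slow feature typically describes a bottleneck that random actions almost never cross. Guarantees based on slow modes therefore usually assume global information, such as the transition graph (Jinnai et al., 2019) or samples from the stationary distribution (Koehler et al., 2024).

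We ask whether it is enough to be able to *represent* the slow features roughly. We show that it is, for an agent with resets and a linear dictionary, under the reachability and one-step conditions of Section 4.1. The dictionary may contain arbitrary distractors and may be wrong by any polynomial factor. Our method, RELAY, has two guarantees.

1. It discovers polynomially many subgoals that account for the long-term outcomes of every state of the environment (Theorem 1).
2. In a communicating environment, it weights these subgoals so that short rollouts from them reproduce the stationary distribution $p$ with pointwise relative error $\varepsilon$ (Theorem 2). In particular, the exploration measure $D_{\rm KL}(p\|q)$ of Li et al. is at most $\varepsilon$.

To our knowledge, Theorem 2 is the first polynomial-time guarantee of this kind for irreversible chains with exponentially many states, given only a simulator and a crude description of their slow features. RELAY is a different algorithm from LESSON, and we make no claim about the triplet loss or neural networks. The polynomials have high degree and are not optimized.

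## 2 Preliminaries

Consider an MDP with finite state space $S$, action space $A$, initial state $s_0$ and unknown dynamics. Let $P$ be the transition matrix of the uniformly random policy. We write $\mu(f)=\sum_s\mu(s)f(s)$ and $P^tf(s)=\mathbb E_s f(X_t)$. When $P$ is irreducible, $p$ denotes its stationary distribution.

The agent observes the current state and a dictionary $\psi:S\to\mathbb R^d$ evaluated there. It may return to any state it has visited. In a stochastic MDP this requires a resettable simulator. In a deterministic MDP, the agent restarts at $s_0$ and replays stored actions, at a polynomial overhead. Running time counts environment steps and linear-algebra operations in exact arithmetic.

## 3 Method

### 3.1 Framework

The high level maintains a weighted population of visited states and selects subgoals from it. The low level returns to the selected state and acts randomly. The representation that drives the selection is refitted after every round.

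The method takes the parameters $c,L,\kappa,R$ of Section 4.1. Put

$$K=P^c,\qquad n=6L,\qquad H=cn .$$

The remaining parameters are specified in Appendix A.

### 3.2 Learning Subgoal Representations

Given a population $\hat\mu=\sum_{i=1}^N w_i\delta_{s_i}$, define a representation and a high-level policy by

$$\Sigma=\sum_i w_i^2\,\psi(s_i)\psi(s_i)^\top,\qquad \phi=\Sigma^{-1/2}\psi,\qquad \pi_h(i)\propto w_i\|\phi(s_i)\|_2 . \tag{1}$$

The inverse is taken on the range of $\Sigma$. This whitening magnifies directions into which little probability has moved so far.

The next population consists of $N$ independent draws. Each selects $i\sim\pi_h$, takes one random step from $s_i$, and gives the resulting state weight $w_i/(N\pi_h(i))$. The routine $\mathrm{Expand}(z,T,N)$ starts from $N$ copies of $z$, each of weight $1/N$, and returns the populations $\hat\mu_0,\dots,\hat\mu_T$.

We also need to assign states to subgoals. For states $x,z$ and $0\le j<n$, draw $Y_1,\dots,Y_{32d}$ independently from $K^j(x,\cdot)$, and let

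$$\beta(x,j,z)=\Pr\Big[\psi(z)\psi(z)^\top\preceq\sum_i\psi(Y_i)\psi(Y_i)^\top\Big]. \tag{2}$$

Given a subgoal set $Z$, the *label* $\ell(x)$ is the first $z\in Z$ for which a Monte Carlo estimate of some $\beta(x,j,z)$ is at least $1/2$. If there is none, it is the first element of $Z$. Each label is computed once, with fresh randomness, and stored.

**Algorithm 1: RELAY**

1. *Discover.* Run $\mathrm{Expand}(s_0,L+H,N_1)$, and let $Z$ be the set of states seen.
2. *Connect.* For each $z\in Z$, run $\mathrm{Expand}(z,c+T,N_2)$. Set $\hat q_z=\sum_{t=0}^T\eta(1-\eta)^t\hat\mu_{c+t}$, and label its support.
3. *Balance.* Compute any stationary distribution $a$ of the continuous-time chain on $Z$ whose rate from $z$ to $z'$ is $\hat q_z(\ell^{-1}(z'))$.
4. *Explore.* Draw $z\sim a$, return to it, and take $c+J$ random steps, where $\Pr[J=t]=\eta(1-\eta)^t$.

Let $q$ be the law of the final state in step 4, given the outcome of steps 1–3.

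## 4 Efficient Exploration with Slow Features

### 4.1 Definitions and Assumptions

Fix integers $c,L\ge1$, and let $\Lambda=4^L$.

**Definition 1 (Slow features).** The cone $\mathcal H$ consists of the positive multiples of the functions $P^cf$ with $f:S\to[1,\Lambda]$.

These are the predictions that survive $c$ random steps. The cone contains the positive constants, and it is closed under sums and under $P$. We assume the following.

**(a) Reachability.** For every $x$ there is $t\le L$ with $P^t(s_0,x)\ge2^{-L}$.

**(b) Crude representability.** For every $h\in\mathcal H$ there is $\theta\in\mathbb R^d$ with $h\le\theta\cdot\psi\le\kappa h$ on $S$.

**(c) Bounded one-step gain.** For every $h\in\mathcal H$, we have $h(s')\le R\,Ph(s)$ whenever $P(s,s')>0$.

Consider a deterministic MDP in which every state is within $D$ actions of $s_0$. Then (a) holds with $L=O(D\log(2|A|))$ and (c) holds with $R=|A|$, so (b) is the only substantive assumption. It concerns the random policy alone, and the vectors $\theta$ are unknown to the agent. Adding features or mixing them by an invertible matrix preserves it.

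**Proposition 1.** *Assumption (b) holds in each of the following cases.*

1. *There is a linear map $\Pi$ that commutes with $P$, has range inside the span of $\psi$, and satisfies $\|P^t(I-\Pi)\|_{\infty\to\infty}\le Me^{-\lambda t}$ with $M\ge1$. Then one may take $\kappa=2$ and $c=\lceil\lambda^{-1}\ln(3M\Lambda)\rceil$.*
2. *There are vectors $\theta_y$ with $K(x,y)\le\theta_y\cdot\psi(x)\le\kappa K(x,y)$ for all $x,y$.*

Case 2 covers a dictionary spanning the indicators of a partition, provided that states in the same cell have $c$-step laws within a factor $\kappa$ of each other.

Case 1 covers classical slow feature analysis. For a lazy reversible chain, the slowest features are the leading eigenfunctions of $P$ (Sprekeler, 2011). If the dictionary spans the constants and the $k$ slowest features, we may take $M=(\min p)^{-1/2}$ and $\lambda=\lambda_{k+1}$, the next eigenvalue of $I-P$. The $k$ slowest time scales then do not enter $c$.

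### 4.2 Optimality and Implications

Fix $\varepsilon,\delta\in(0,1)$. Below, "polynomial" means polynomial in $d,\kappa,R,c,L,1/\varepsilon$ and $\log(1/\delta)$.

**Theorem 1 (Discovery).** *Assume (a)–(c). In polynomial time, the agent finds a set $Z$ of visited states with the following property, with probability at least $1-\delta$. For every state $x$, every reward $f:S\to[0,1]$ and every $t\ge0$,*

$$P^tf(x)\le(1+\varepsilon)\max_{z\in Z,\ 0\le i\le t}P^if(z)+2e^{-t/\tau},\qquad \tau=1536\,\kappa dcL . \tag{3}$$

The competitor on the left may know the reward and start anywhere. The set $Z$ is chosen without seeing a reward, so it transfers across tasks.

For example, suppose a target $B$ satisfies $P^t(x,B)\ge\rho$ for some state $x$, where $t=\lceil\tau\ln(4/\rho)\rceil$. A rollout of length $t$ from a uniformly chosen subgoal then visits $B$ with probability at least $\rho/(4|Z|)$. This holds even if $B$ is exponentially hard to reach from $s_0$. In a deterministic MDP, replaying a successful episode reaches $B$ with certainty.

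**Theorem 2 (Pointwise equilibrium).** *Assume (b) and (c), and assume that (a) holds with every state in place of $s_0$. Then steps 1–3 of RELAY take polynomial time, and step 4 takes polynomial expected time. With probability at least $1-\delta$,*

$$e^{-\varepsilon}p(y)\le q(y)\le e^{\varepsilon}p(y)\qquad\text{for every }y\in S. \tag{4}$$

*In particular, $D_{\rm KL}(p\|q)\le\varepsilon$.*

The misspecification factor $\kappa$ affects the running time but places no floor on the error in (4).

*Proof sketch.* The selection rule (1) is unbiased and tracks every slow feature with small relative error. An entropy argument shows that the future of any state $x$, at some time, resembles the future of $s_0$ reweighted by a slow feature. Hence $Z$ contains a typical future of $x$, even if $x$ is never visited. Assumption (b) turns this into regeneration: the future of $x$ contains an inverse-polynomial fraction of the future of some subgoal. Iterating gives Theorem 1.

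The law $q$ is approximately stationary for a chain that occasionally jumps to its label. The resulting error in $q(y)/p(y)$ is a small multiple of

$$\mathbb E_{X_0\sim q}|u(X_1)-u(X_0)|,$$

where $u$ is the expected hitting time of $y$. This is the unsquared slowness loss of Li et al., evaluated at $u$. Although $u$ can be exponentially large, regeneration forces its loss to be polynomially bounded. Appendix A gives the complete proofs.

## 5 Related Work

Slowness was developed as a learning principle by Wiskott & Sejnowski (2002). It underlies Laplacian options (Machado et al., 2017), covering options (Jinnai et al., 2019), LESSON, and recent agents that learn such representations online (Lintunen & Machado, 2026). Returning to stored states before exploring is the idea of Go-Explore (Ecoffet et al., 2021).

Existing exploration guarantees assume structure in the controlled dynamics. Examples are a low-rank kernel for all actions (Mhammedi et al., 2023) and, with resets, linear values for all policies (Yin et al., 2022) or a realizable optimal value together with coverability (Mhammedi et al., 2024). These results return policies in stochastic MDPs, which our assumptions cannot support (Section 6.2). Their errors are additive and their cost grows with the horizon, so they do not give (4).

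Koehler et al. (2024) show that a reversible chain with few slow modes mixes rapidly when initialized from stationary samples. Theorem 2 replaces those samples with a dictionary and resets, drops reversibility, and strengthens total variation error to pointwise relative error. Kang et al. (2024) alternate between learning and biased sampling for equilibrium molecular systems, with empirical success.

Our ingredients have clear precedents:

- Weighted resampling comes from splitting methods (Aldous & Vazirani, 1994; Huber & Kim, 1996).
- Sinclair & Jerrum (1989) showed that a *given* crude guide suffices for accurate sampling on a tree. Rohatgi et al. (2025) apply this idea to approximate value functions.
- Rule (1) is a simple relative of $\ell_1$ row sampling (Cohen & Peng, 2015). Lemma 1 combines it with a standard particle argument.
- Balancing estimated fluxes is the basis of nonequilibrium umbrella sampling (Warmflash et al., 2007), analyzed for prescribed strata by Earle & Mattingly (2021).
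- Regeneration by minorization is due to Athreya & Ney (1978) and Nummelin (1978).
- O'Cinneide (1993) proved relative perturbation bounds for stationary distributions, with a loss proportional to the number of states. Lemma 5 avoids that loss in our setting. It is related to level-set bounds for electrical flows (Florescu et al., 2024).

The new steps are the discovery of regeneration states for the entire environment and the proof that they determine $p$ pointwise.

## 6 Examples

### 6.1 Didactic Example: A Chain with Coupled Noise

A state consists of a position on a ring of $k$ cells and a word of $k$ bits. Under random actions, the position moves left or right with probabilities in $[1/5,4/5]$. Given the move, the word is redrawn from a law within a factor two of uniform. Both laws may depend arbitrarily on the entire current state.

This chain has $k2^k$ states. It can be irreversible, the position need not be Markov, and the mixing time can be exponential. A model on positions with constant-factor errors in its transitions can misjudge stationary probabilities exponentially.

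The position indicators nevertheless satisfy our assumptions with $d=k$, $c=1$, $\kappa=16$, $R=80$ and $L=O(k)$. Indeed, rows of $P$ in one cell differ by a factor at most $16$, and each neighboring cell is entered with probability at least $1/5$. Theorem 2 therefore applies in time polynomial in $k$. It still applies when the indicators are hidden by an unknown invertible mixing with polynomially many distractors.

### 6.2 Limits of the Guarantees

Take a binary action tree of depth $k$ with one uniformly random special leaf. In the three constructions below, unprobed leaves are indistinguishable, so finding the special leaf with constant probability takes $\Omega(2^k)$ steps, even with resets.

**Few slow modes are not enough without a dictionary.** Send the special leaf to an absorbing target and all other leaves to an absorbing sink. Then $P^{k+1}$ has rank two, but the target is exponentially hard to find.

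**Some delay in (3) is necessary.** Modify this example so that the target leads to the sink. Now $P^{k+2}$ has rank one and the constant dictionary satisfies (b). The short-lived target remains exponentially hard to find.

**In stochastic MDPs, discovery does not yield a policy.** Attach to each leaf a corridor of length $k$ ending at a common absorbing target. In the special corridor, one action advances and the other falls into the sink. In every other corridor, both actions advance or fall with equal probability. The matrix $P$ does not depend on the special leaf, and the indicators of depth, sink and target satisfy (b) with $c=O(k)$. Some policy succeeds surely, but finding one with constant success probability takes $\Omega(2^k)$ steps.

Finally, a condition such as (c) is needed. An uncontrollable transition of probability $2^{-L}$ between two states takes about $2^L$ attempts to observe.

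## 7 Conclusion

With resets and bounded one-step gains, a rough linear description of the slow features suffices to discover subgoals for all lasting outcomes. In communicating environments it also suffices to recover the stationary distribution pointwise. It remains open to obtain practical exponents and to identify nonlinear representation classes with the same guarantees.

## A Proofs

Assumption (a) gives $|S|\le(L+1)2^L\le\Lambda$. Throughout, let

$$C_0=128\kappa d,\qquad C=nC_0,\qquad G=\frac1n\sum_{j=1}^nK^j .$$

**Proof of Proposition 1.** Let $h=Kf$ with $1\le f\le\Lambda$. In case 1, $|h-\Pi h|\le1/3\le h/3$, so $h\le\frac32\Pi h\le2h$. In case 2, take $\theta=\sum_yf(y)\theta_y$. ∎

### A.1 Tracking Slow Features

**Lemma 1.** *Fix $h\in\mathcal H$, a function $f$ with $|f|\le h$, a time $t\ge1$ and $\zeta\in(0,1]$. The populations started at $z$ satisfy*

$$|\hat\mu_t(f)-P^tf(z)|\le\zeta\,P^th(z),$$

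*except with probability at most $4t\exp\!\big(-\zeta^2\sqrt{N/d}\,/(16\kappa Rt^2)\big)$. At time zero there is no error.*

*Proof.* By (b), $\psi$ never vanishes, so every selection probability is positive. For $g\in\mathcal H$ with coefficient vector $\theta$, Cauchy–Schwarz gives

$$g(s_i)\le\theta\cdot\psi(s_i)\le\|\phi(s_i)\|\sqrt{\theta^\top\Sigma\theta}\le\kappa\|\phi(s_i)\|\,\hat\mu(g).$$

Also $\sum_iw_i^2\|\phi(s_i)\|^2\le d$, so $\sum_iw_i\|\phi(s_i)\|\le\sqrt{Nd}$. Therefore

$$\frac{w_i\,g(s_i)}{N\pi_h(i)}\le\kappa\sqrt{d/N}\;\hat\mu(g). \tag{5}$$

Put $f_j=P^{t-j}f$ and $h_j=P^{t-j}h\in\mathcal H$. Let $M_j=\hat\mu_j(h_j)$ and $b=\kappa R\sqrt{d/N}$.

Given the past, $\hat\mu_{j+1}(f_{j+1})$ is a sum of $N$ independent terms with total mean $\hat\mu_j(f_j)$. By (c) and (5), each term has absolute value at most $bM_j$. Their expected absolute values sum to at most $M_j$, so their total variance is at most $bM_j^2$. For $0<\xi\le1$, Bernstein's inequality gives

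$$\Pr\big[|\hat\mu_{j+1}(f_{j+1})-\hat\mu_j(f_j)|>\xi M_j\big]\le2e^{-\xi^2/(4b)} .$$

Apply this with $\xi=\zeta/(2t)$ to both $f$ and $h$, for all $j<t$. Outside these events, $M_j\le(1+\xi)^jM_0\le2M_0$. The total error is then at most $2t\xi M_0=\zeta P^th(z)$. ∎

Choose a polynomial $N_1$ for which this failure probability is at most $\delta/(3\Lambda)$ when $\zeta=1/5$ and $t\le L+H$.

### A.2 Every State Has a Subgoal

Write $\mu_t=P^t(s_0,\cdot)$.

**Lemma 2.** *For every $x$ there are $j<n$, $t\le L+H$ and $h\in\mathcal H$ such that $\mu_t(h)=2$ and*

$$\mu_t(h1_B)\ge K^j(x,B)-\tfrac14\qquad\text{for all }B\subseteq S.$$

*Proof.* Choose $t_0\le L$ with $\mu_{t_0}(x)\ge2^{-L}$. Let $\rho_j=K^j(x,\cdot)/\mu_{t_0+cj}$, with $0/0=0$. Then $0\le\rho_j\le2^L$, so the relative entropies

$$E_j=\sum_yK^j(x,y)\ln\rho_j(y)$$

lie in $[0,L\ln2]$. Some $j<6L$ therefore has $E_j-E_{j+1}\le1/8$.

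Set $t=t_0+cj$, and consider the two probability laws on pairs $(y,y')$ given by

$$K^j(x,y)K(y,y')\qquad\text{and}\qquad\mu_t(y)K(y,y')\rho_{j+1}(y').$$

On the support of the first, their ratio is $\rho_j(y)/\rho_{j+1}(y')$. Their KL divergence is thus $E_j-E_{j+1}$. By Pinsker's inequality, their first marginals $K^j(x,\cdot)$ and $\mu_t\cdot K\rho_{j+1}$ are within $1/4$ in total variation. Take $h=K(1+\rho_{j+1})$. ∎

Let $m=|Z|$. When computing labels, estimate each probability (2) from $\lceil8\ln(6\Lambda nm/\delta)\rceil$ trials. For the analysis, imagine that all states are labeled immediately after $Z$ is found. This has the same law as labeling on demand, and it fixes $\ell$ before the populations of step 2 are drawn.

**Lemma 3 (Regeneration).** *With probability at least $1-2\delta/3$, every $x$ has an index $j(x)<n$ such that, for all $f:S\to[1,\Lambda]$,*

$$Kf(\ell(x))\le C_0K^{j(x)+1}f(x)\le C\,Gf(x). \tag{6}$$

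*Proof.* Fix $x$, and take $j,t,h$ from Lemma 2. Draw $Y_0,\dots,Y_{32d}$ independently from $K^j(x,\cdot)$, and let $W=\sum_{i\ge0}\psi(Y_i)\psi(Y_i)^\top$.

The event in (2) fails for $z=Y_0$ exactly when the leverage $\psi(Y_0)^\top W^+\psi(Y_0)$ exceeds $1/2$. The $32d+1$ leverages are exchangeable and sum to at most $d$, so this has probability at most $1/16$. By Markov's inequality, the set

$$B_x=\{z:\beta(x,j,z)\ge3/4\}$$

satisfies $K^j(x,B_x)\ge3/4$. Lemma 2 gives $\mu_t(h1_{B_x})\ge1/2$. Lemma 1 then gives $\hat\mu_t(h1_{B_x})\ge1/2-2/5>0$, except with probability $\delta/(3\Lambda)$. Hence $Z$ meets every $B_x$, except with probability $\delta/3$.

By Hoeffding's inequality, all estimates used for labels have error less than $1/4$, except with probability $\delta/3$. On these two events, every $x$ has an index $j(x)$ with $\beta(x,j(x),\ell(x))\ge1/4$.

Finally, let $g=Kf$, with coefficient vector $\theta$. On the event in (2),

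$$g(z)\le\theta\cdot\psi(z)\le\Big(\sum_i(\theta\cdot\psi(Y_i))^2\Big)^{1/2}\le\kappa\sum_ig(Y_i).$$

Taking expectations gives $\beta(x,j,z)\,g(z)\le32\kappa d\,K^jg(x)$ for all $j$ and $z$. This proves (6). ∎

### A.3 Proof of Theorem 1

First suppose that $\Lambda<1+2C_0/\varepsilon$, so the state space has polynomial size. In this case, add to $Z$ all states seen in $\lceil\Lambda\ln(\Lambda/\delta)\rceil$ random rollouts of length $L$ from $s_0$. By (a), $Z=S$ with probability at least $1-\delta$, and (3) is immediate.

Otherwise, $\gamma=C_0/(\Lambda-1)\le\varepsilon/2$. Assume (6), fix $x$, and write $z=\ell(x)$ and $j=j(x)$. Applying (6) to $1+(\Lambda-1)1_B$ gives

$$K(z,B)/C_0-K^{j+1}(x,B)\le\gamma/C_0\qquad\text{for all }B.$$

Thus the measure $\omega=\min\{K^{j+1}(x,\cdot),K(z,\cdot)/C_0\}$ has mass $|\omega|\ge(1-\gamma)/C_0\ge1/(2C_0)$.

Fix $f$ and $t$, and put

$$V=\frac{1}{1-\gamma}\max_{z'\in Z,\,i\le t}P^if(z'),\qquad D_s=\max_{x'}\big(P^sf(x')-V\big)_+ .$$

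The sequence $D_s$ is nonincreasing, and $D_0\le1$. For $H\le s\le t$, the function $g=P^{s-c(j+1)}f$ satisfies

$$g\le V+D_{s-H},\qquad \omega(g)\le Kg(z)/C_0\le|\omega|V .$$

Splitting $K^{j+1}(x,\cdot)$ into $\omega$ and its remainder gives

$$P^sf(x)\le V+(1-|\omega|)D_{s-H}.$$

Since $x$ was arbitrary, $D_t\le(1-1/(2C_0))^{\lfloor t/H\rfloor}\le2e^{-t/(2C_0H)}$. Finally, $2C_0H=\tau$ and $1/(1-\gamma)\le1+\varepsilon$. ∎

### A.4 Proof of Theorem 2

Condition on $Z$ and $\ell$ satisfying (6). Set

$$\Gamma=136\,CHmL,\qquad\eta=\frac{\varepsilon}{48CH\Gamma},\qquad\zeta=\frac{\eta}{24C},\qquad T=\Big\lceil\frac1\eta\ln\frac\Lambda\zeta\Big\rceil .$$

Define $q_z=\sum_{t\ge0}\eta(1-\eta)^tP^{c+t}(z,\cdot)$ and $\nu=\sum_za_zK(z,\cdot)$. Then $q=\sum_za_zq_z$. Since $\eta H\le1/2$,

$$q=\eta\nu+(1-\eta)qP,\qquad qP^i\le2q\quad(0\le i\le H). \tag{7}$$

**Test functions.** Fix $y$, and let $u(x)$ be the expected hitting time of $y$ from $x$, with $u(y)=0$. Reachability from every state gives $0\le u\le L2^L\le\Lambda-1$. By Kac's return-time formula,

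$$v:=u-Pu=1-1_{\{y\}}/p(y).$$

Writing $r=q(y)/p(y)$, we obtain

$$q(v)=1-r,\qquad q(|v|)\le1+r. \tag{8}$$

Define the displacements

$$\Delta_1(x)=\mathbb E_x|u(X_1)-u(x)|,\qquad\Delta(x)=\sum_{x'}G(x,x')|u(x')-u(x)| .$$

Let $\sigma=q(\Delta_1)$ be the slowness of $u$. The triangle inequality and (7) give $q(\Delta)\le2H\sigma$.

For $z\in Z$, let $\bar u_z=Ku(z)$ and $e(z)=K|u-\bar u_z|(z)$. Define the grid

$$\mathcal B=\{0\}\cup\{\bar u_z,\ \bar u_z\pm2^i:z\in Z,\ 0\le i\le2L\}.$$

It has at most $8mL$ elements. Put $g_b=|u-b|$ for $b\in\mathcal B$, so that $g_0=u$. We will use the following consequence of (6):

$$\tfrac12e(\ell(x))\le K|u-b|(\ell(x))\le C\big(1+G|u-b|(x)\big)\qquad\text{for every real }b\in[0,\max u]. \tag{9}$$

**The sampling event.** Let $\mathcal F$ consist of the functions $e/2$ and $Kg_b$, $b\in\mathcal B$, viewed as functions on $Z$. For $F\in\mathcal F$, the triangle inequality and (9) give

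$$|F(\ell(x))-F(z)|\le K|u-\bar u_z|(\ell(x))+e(z)\le h_z(x),$$

where

$$h_z=C\,G(1+|u-\bar u_z|)+e(z)\in\mathcal H .$$

None of these functions depends on the populations of step 2. Apply Lemma 1 to $F\circ\ell-F(z)$ and $h_z$, for every $y$, $F$, $z$ and time up to $c+T$. There are at most $\Lambda$ times polynomially many cases, so a polynomial $N_2$ makes all the conclusions hold with probability at least $1-\delta/3$. Assume this event from now on.

The times omitted from $\hat q_z$ contribute at most $(1-\eta)^T\Lambda\le\zeta$. Since $h_z\ge1$,

$$\big|(\hat q_z-q_z)(F\circ\ell-F(z))\big|\le2\zeta\,q_z(h_z).$$

Stationarity of $a$ means that $\sum_za_z\hat q_z(F\circ\ell-F(z))=0$. With $U=\sum_za_zq_z(h_z)$, it follows that

$$\Big|q(F\circ\ell)-\sum_za_zF(z)\Big|\le2\zeta U\qquad(F\in\mathcal F). \tag{10}$$

**Lemma 4 (Slowness controls the error).** *Let $\alpha=6\eta CH$. For every $b\in\mathcal B$,*

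$$|q(g_b-Pg_b)|\le\alpha(1+\sigma).$$

*Proof.* We first bound $U$. Start a walk from $K(z,\cdot)$, and sum the increments of $u$ up to the independent geometric time $J$. This gives

$$q_z(|u-\bar u_z|)\le e(z)+q_z(\Delta_1)/\eta .$$

Let $\bar e=\sum_za_ze(z)$. Using $G|u-\bar u_z|\le|u-\bar u_z|+\Delta$ and $2H\le1/\eta$, we get

$$U\le C(1+\bar e+\sigma/\eta+2H\sigma)+\bar e\le2C\big(\bar e+(1+\sigma)/\eta\big).$$

Next use (10) with $F=e/2$, and (9) with $b=u(x)$:

$$\bar e\le2C(1+2H\sigma)+4\zeta U\le2C(1+\sigma)/\eta+4\zeta U .$$

Since $8C\zeta\le1/2$, these two bounds give $U\le12C^2(1+\sigma)/\eta$. Hence $2\zeta U\le C(1+\sigma)$.

Because $g_b$ is a 1-Lipschitz function of $u$, (9) also gives

$$|Kg_b(\ell(x))-g_b(x)|\le C(1+\Delta(x)).$$

Combining this with (10) for $F=Kg_b$ yields

$$|q(g_b)-\nu(g_b)|\le C(1+2H\sigma)+C(1+\sigma)\le3CH(1+\sigma).$$

By (7), $q-qP=\frac{\eta}{1-\eta}(\nu-q)$, and the lemma follows. ∎

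**Lemma 5 (Regeneration controls slowness).**

$$1+\sigma\le\Gamma\big(1+r+\alpha(1+\sigma)\big).$$

*Proof.* Define the Jensen gaps $I_b=Gg_b-|Gu-b|\ge0$. We bound the displacement by these gaps, and then bound their averages.

Fix $x$, and put $b_0=\bar u_{\ell(x)}$. Suppose $b_0\le Gu(x)$; the other case is symmetric. Let $b\in\mathcal B$ be the largest of $b_0,b_0+1,b_0+2,b_0+4,\dots$ that does not exceed $Gu(x)$. Then

$$Gu(x)-b\le1+(b-b_0),\qquad I_b(x)=2G(b-u)_+(x).$$

Applying (6) to $1+(b-u)_+$ gives

$$b-b_0\le K(b-u)_+(\ell(x))\le C\big(1+I_b(x)/2\big).$$

The mean absolute deviation of $u$ under $G(x,\cdot)$ is therefore

$$2G\big(Gu(x)-u\big)_+(x)\le I_b(x)+2\big(Gu(x)-b\big)\le4C+2CI_b(x).$$

Consequently, at every state,

$$\Delta\le|Gu-u|+4C+2C\sum_{b\in\mathcal B}I_b . \tag{11}$$

Since $u-P^tu=\sum_{i<t}P^iv$, (7) and (8) give $q(|Gu-u|)\le2H(1+r)$. By Jensen's inequality, $\chi_b=Pg_b-g_b+|v|$ is nonnegative. Thus

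$$I_b\le Gg_b-g_b+|Gu-u|\le\sum_{i<H}P^i\chi_b+|Gu-u| .$$

Using (7), (8) and Lemma 4, we obtain

$$q(I_b)\le2H\alpha(1+\sigma)+4H(1+r). \tag{12}$$

Finally, for $1\le t\le H$,

$$\mathbb E[u(X_t)\mid X_1]=u(X_1)-\sum_{i<t-1}P^iv(X_1).$$

Conditional Jensen, averaged over $t\in\{c,2c,\dots,H\}$, gives $\Delta_1\le\Delta+\sum_{i<H}P^i|v|$. Hence $\sigma\le q(\Delta)+2H(1+r)$. Substituting (11) and (12),

$$\sigma\le4H(1+r)+4C+2C|\mathcal B|\big(2H\alpha(1+\sigma)+4H(1+r)\big).$$

The lemma follows because $17CH|\mathcal B|\le\Gamma$. ∎

**End of the proof.** Our parameters satisfy $\alpha\Gamma=\varepsilon/8$, so Lemma 5 gives $1+\sigma\le\frac87\Gamma(1+r)$. Lemma 4 with $b=0$, together with (8), now gives

$$|1-r|\le\alpha(1+\sigma)\le\frac\varepsilon7(1+r).$$

Therefore $e^{-\varepsilon}\le r\le e^{\varepsilon}$. The sampling event covers every $y$ simultaneously, and the total failure probability is at most $\delta$. The quantities $m,N_1,N_2,T$ and $1/\eta$ are all polynomial, as is the cost of each label. ∎
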